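\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\lbvarphi}{\underline{\varphi}}
\newcommand{\ubvarphi}{\overline{\varphi}}
\newcommand{\lblambda}{\underline{\lambda}}
\newcommand{\ublambda}{\overline{\lambda}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iverson}[1]{\llbracket#1\rrbracket}

\begin{document}
\title{A Short Proof that a Class of Linear Programs\\
Is Solvable by Coordinate-Wise Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Solvability by Coordinate-Wise Minimization}
\institute{}
\maketitle

\begin{abstract}
Coordinate-wise minimization of a non-differentiable convex function can
stop at a point that is not optimal. Dlask and Werner found a class of
linear programs whose interior local minima are all global, and proved
this by a computer enumeration of cases. We give a three-paragraph proof
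with no case analysis. It compares the objective with a separable lower
bound and shows that a non-optimal interior local minimum would give two
slopes that differ both by more than one and by at most one. The proof
covers the whole class, explains the conditions on its coefficients, and
also yields the known optimal dual solution.
\end{abstract}

\section{Introduction}

{\em Coordinate-wise minimization\/} improves a feasible point by
repeatedly solving the problem in one of its variables, with the others
held at their current values. For convex problems, its fixed points are
optimal when the non-differentiable part of the objective, including the
constraints, is separable~\cite{Tseng}. Otherwise they can be far from
optimal, and it matters which minimizer is taken when there are several.
Werner and Pr\r{u}\v{s}a~\cite{WP} (see also~\cite{WPD}) proposed taking
one from the relative interior of the set of minimizers.

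To state this formally, let $F{:}\ \R^N\to\R$ be convex, let
$U\subseteq\R^N$ be closed and convex, and let $e_i$, for
$i\in[N]=\{1,\dots,N\}$, be the standard basis vectors. A point $u\in U$
is an {\em interior local minimum\/} of $F$ on $U$ if, for each
$i\in[N]$, it belongs to the relative interior of the set $M_i(u)$ of
minimizers of $F$ on $U\cap(u+\R e_i)$. Thus either $M_i(u)=\{u\}$, or
$M_i(u)$ extends from $u$ in both directions.

When are all such points global minima? An early result of this kind, for
message passing in pairwise graphical models with two labels, is due to
Kolmogorov and Wainwright~\cite{KW}. Dlask and
Werner~\cite[Theorem~1]{DW} established the property for a class of
linear programs that includes the dual LP relaxations of weighted partial
Max-2SAT, weighted vertex cover, and minimum $st$-cut. They define six
vectors of dual variables and verify their feasibility for each choice of
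small coefficients and each ordering of five breakpoints and bounds. This
leads to as many as $3^2\cdot6\cdot2^4\cdot5!$ cases, which are checked
by a program. The class was revisited in a journal version~\cite{DWj} and
in Dlask's thesis~\cite{Dlask}. We know of no proof as short as the one
below, but we did not have the proofs in these two later works at hand,
so our detailed comparison is with~\cite{DW} only.

In this paper, we prove the theorem in full, using only the definition of
convexity and the fact that a non-zero integer has absolute value at
least one. We take from~\cite{DW} one of the six dual vectors, with
entries $0,\frac12,1$; resolving ties by the value $\frac12$ is also the
idea behind the result of~\cite{KW}. The lower bound that we form from
this vector is the usual Lagrangian one, and our use of the relative
interior plays the role of the lemma on breakpoints
in~\cite[Appendix~B]{DW}. Our contribution is to read the assumptions as
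a condition on slopes and to replace the enumeration by a single
comparison of two slopes.

\section{Reformulation of the Problem}\label{sec:reform}

The problem studied in~\cite{DW} is
\begin{subequations}\label{eq:orig}
\begin{align}
\min\;\;&\sum_{i\in[m]}\max\{w_i-\varphi_i,0\}+a^T\varphi+b^T\lambda
 \nonumber\\
&\qquad+\sum_{j\in[p]}\max\{v_j+A_{:j}^T\varphi+B_{:j}^T\lambda,0\}\\
&\lbvarphi\le\varphi\le\ubvarphi,\qquad
 \lblambda\le\lambda\le\ublambda,
\end{align}
\end{subequations}
with variables $\varphi\in\R^m$ and $\lambda\in\R^n$. Here $A_{:j}$ and
$B_{:j}$ are the columns of $A\in\R^{m\times p}$ and
$B\in\R^{n\times p}$, the real vectors $w,v$ are arbitrary, and the
bounds $\lbvarphi<\ubvarphi$ and $\lblambda<\ublambda$ may be infinite.
The assumptions are:
\begin{itemize}
\item[(i)] each row of $A$ and of $B$ has at most two non-zero entries,
 each equal to $\pm1$,
\item[(ii)] $a_i\in(-\infty,-2]\cup\{-1,0,1,2\}\cup[3,\infty)$ for all
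 $i\in[m]$,
\item[(iii)] $b_i\in(-\infty,-2]\cup\{-1,0,1\}\cup[2,\infty)$ for all
 $i\in[n]$.
\end{itemize}

The two kinds of variables need not be distinguished. Put
$u=(\varphi,\lambda)$ and $N=m+n$, and let $C$ be the matrix $A$ stacked
on top of $B$. Then~\eqref{eq:orig} is the minimization of
\begin{equation}\label{eq:F}
F(u)=\sum_{i\in[N]}g_i(u_i)+\sum_{j\in[p]}\max\{t_j(u),0\},
\qquad t_j(u)=v_j+C_{:j}^Tu,
\end{equation}
over a box $U$, i.e., a product of closed, possibly unbounded intervals.
The function $g_i(\tau)=\max\{w_i-\tau,0\}+a_i\tau$, for $i\in[m]$, has
slopes $a_i-1$ and $a_i$. The function $g_{m+i}(\tau)=b_i\tau$, for
$i\in[n]$, has slope $b_i$. Hence (i)--(iii) imply:
\begin{itemize}
\item[(C1)] $C$ is an integer matrix and $\sum_j|C_{ij}|\le2$ for all
 $i\in[N]$,
\item[(C2)] each $g_i{:}\ \R\to\R$ is convex and piecewise-affine, and
 those of its slopes that lie in $(-2,2)$ are integers.
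\end{itemize}
The objective, the feasible set, and the coordinates are unchanged, and
therefore so are the interior local minima.

\section{Main Result}

\begin{theorem}\label{th:main}
Under {\rm(C1)} and {\rm(C2)}, every interior local minimum
of~\eqref{eq:F} on a box $U$ is a global minimum. In particular, this
holds for problem~\eqref{eq:orig} under {\rm(i)--(iii)}.
\end{theorem}

\begin{proof}
Let $u$ be an interior local minimum. Define
\begin{equation}\label{eq:G}
x_j=\begin{cases}
0&\text{if }t_j(u)<0\\
\frac12&\text{if }t_j(u)=0\\
1&\text{if }t_j(u)>0
\end{cases}
\qquad\text{and}\qquad
G(u')=\sum_{i\in[N]}g_i(u'_i)+\sum_{j\in[p]}x_jt_j(u').
\end{equation}
Then $G\le F$ on $\R^N$ and $G(u)=F(u)$, so it suffices to show that $u$
minimizes $G$ on $U$.

Suppose it does not. As $G$ is a sum of convex functions of single
coordinates and $U$ is a box, there is a direction $d=\pm e_i$ such that
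$u+\tau d\in U$ and $G(u+\tau d)<G(u)$ for all small $\tau>0$. By
convexity, $G$ grows in the opposite direction, so
\[
F(u-\tau d)\ge G(u-\tau d)>G(u)=F(u)\qquad\forall\tau>0.
\]
Thus $M_i(u)$ does not extend from $u$ in direction $-d$, and since $u$
is an interior local minimum, $M_i(u)=\{u\}$. Hence, in direction $d$,
the function $F$ strictly increases while $G$ strictly decreases.

On a sufficiently short segment from $u$ in direction $d$, the function
$g_i$ has a constant slope $\sigma$, and $\max\{t_j,0\}=\hat x_jt_j$ for
each $j$, where $\hat x_j\in\{0,1\}$ equals $x_j$ unless $x_j=\frac12$.
The slopes of $F$ and $G$ in the $i$-th coordinate on this segment are
\[
\sigma_F=\sigma+\sum_jC_{ij}\hat x_j
\qquad\text{and}\qquad
\sigma_G=\sigma+\sum_jC_{ij}x_j,
\]
and we have just seen that one is positive and the other negative. Both
sums lie in $[-2,2]$ by~(C1), so $|\sigma|<2$, and $\sigma$ is an integer
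by~(C2). Therefore $\sigma_F$ is a non-zero integer, and
\[
1\le|\sigma_F|<|\sigma_F-\sigma_G|
\le\sum_j|C_{ij}|\,|\hat x_j-x_j|\le2\cdot\tfrac12=1,
\]
a contradiction.\qed
\end{proof}

The proof accounts for the difference between (ii) and~(iii): condition
(ii) says exactly that both slopes $a_i-1$ and $a_i$ belong to the set
in~(iii). The next example shows that neither set can be enlarged.

\begin{example}
For $c\in(0,2)\setminus\{1\}$, minimize
\[
F(u_1,u_2)=cu_1-u_2+\max\{u_2-u_1,0\}+\max\{u_2-u_1,0\}
\]
on $[-1,1]^2$. The origin is the unique minimizer on each axis, hence an
interior local minimum. It is not a global one, because
$F(\tau,\tau)=(c-1)\tau$. Together with the substitution
$u_1\mapsto-u_1$, this gives a counterexample for each non-integer
$b_1\in(-2,2)$. We can also treat $u_1$ as a variable $\varphi_1$. With
$w_1=-1$, the added term vanishes on the box, which covers each
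non-integer $a_1\in(-2,2)$. With $w_1=1$ and $a_1=c+1$, the objective is
$F+1$ on the box, which covers $a_1\in(2,3)$.
\end{example}

\section{Application to the Dual Linear Program}

In the combinatorial applications of~\cite{DW}, the LP relaxation itself
is the dual of~\eqref{eq:orig}, so a dual optimum is also of interest.
Although Theorem~\ref{th:main} does not depend on it, the explicit
solution in~\cite[Theorem~2]{DW} can be read off from our proof.

Problem~\eqref{eq:orig} becomes a linear program when its maxima are
replaced by non-negative variables $\alpha_i\ge w_i-\varphi_i$ and
$\beta_j\ge t_j(u)$. The dual of this program is
\begin{subequations}\label{eq:dual}
\begin{align}
\max\;\;&v^Tx+w^Ts+\lbvarphi^Ty+\ubvarphi^Tz+\lblambda^Tq+\ublambda^Tr\\
&s+y+z=a+Ax,\qquad q+r=b+Bx\label{eq:dual_eq}\\
&x\in[0,1]^p,\quad s\in[0,1]^m,\quad y,q\ge0,\quad z,r\le0,
 \label{eq:dual_ineq}
\end{align}
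\end{subequations}
where the multiplier of an infinite bound is zero and its term in the
objective is dropped. Below, $\iverson{P}$ is $1$ if $P$ holds and $0$
otherwise.

\begin{theorem}\label{th:dual}
Assume {\rm(i)--(iii)} and let $u=(\varphi,\lambda)$ be an interior local
minimum of~\eqref{eq:orig}. Take $x$ from~\eqref{eq:G}. Let
$s_i=\iverson{\varphi_i<w_i}$ if $\varphi_i\ne w_i$, and otherwise let
$s_i$ be the point of $[0,1]$ nearest to $(a+Ax)_i$. With $\rho=a+Ax-s$
and $\pi=b+Bx$, put
\begin{align*}
y_i&=\iverson{\varphi_i=\lbvarphi_i}\max\{\rho_i,0\},&
z_i&=\iverson{\varphi_i=\ubvarphi_i}\min\{\rho_i,0\},\\
q_i&=\iverson{\lambda_i=\lblambda_i}\max\{\pi_i,0\},&
r_i&=\iverson{\lambda_i=\ublambda_i}\min\{\pi_i,0\}.
\end{align*}
Then $(x,s,y,z,q,r)$ is a feasible solution of~\eqref{eq:dual},
complementary to the primal solution given by $u$,
$\alpha_i=\max\{w_i-\varphi_i,0\}$, and $\beta_j=\max\{t_j(u),0\}$.
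\end{theorem}

This only restates, coordinate by coordinate, that $u$ minimizes $G$ on
$U$. The verification is in Appendix~\ref{ap:dual}.

\section{Concluding Remarks}

We have reduced the theorem of Dlask and Werner to one estimate. Splitting
each tie in half makes the objective separable and changes its slope along
a coordinate by at most one, which is too little to reverse the sign of a
non-zero integer. The argument does not depend on the number of
breakpoints of the functions $g_i$, and it allows a row of $C$ to have a
single non-zero entry $\pm2$.

Like the original theorem, ours concerns interior local minima and makes
no claim that the iterates reach one. Convergence is a separate question,
studied in~\cite{WPD,VW}.

\appendix

\section{Proof of Theorem~\ref{th:dual}}\label{ap:dual}

Complementary slackness requires that
\[
x_j(\beta_j-t_j(u))=(1-x_j)\beta_j=0,\qquad
s_i(\alpha_i-w_i+\varphi_i)=(1-s_i)\alpha_i=0,
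\]
and that the multipliers of inactive bounds vanish. These conditions
and~\eqref{eq:dual_ineq} hold by definition. It remains to
check~\eqref{eq:dual_eq}, that is, $y+z=\rho$ and $q+r=\pi$.

The proof of Theorem~\ref{th:main} shows that $u$ minimizes $G$ on $U$.
So $\varphi_i$ minimizes
\begin{equation}\label{eq:univariate}
\tau\mapsto\max\{w_i-\tau,0\}+(a+Ax)_i\,\tau
\end{equation}
subject to $\lbvarphi_i\le\tau\le\ubvarphi_i$. If $\rho_i>0$, the slope
of~\eqref{eq:univariate} just to the left of $\varphi_i$ is $\rho_i$.
This is clear for $\varphi_i\ne w_i$, and for $\varphi_i=w_i$ it holds
because $\rho_i>0$ forces $s_i=1$. Minimality then gives
$\varphi_i=\lbvarphi_i$, so $y_i=\rho_i$ and $z_i=0$. If $\rho_i<0$, the
slope just to the right of $\varphi_i$ is $\rho_i$, since now $s_i=0$
when $\varphi_i=w_i$. Hence $\varphi_i=\ubvarphi_i$, so $z_i=\rho_i$ and
$y_i=0$. If $\rho_i=0$, then $y_i=z_i=0$. Thus $y+z=\rho$.

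Finally, $\lambda_i$ minimizes $\tau\mapsto\pi_i\tau$ between its bounds.
It therefore equals $\lblambda_i$ if $\pi_i>0$ and $\ublambda_i$ if
$\pi_i<0$, which gives $q+r=\pi$.\qed

\end{document}
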